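# A Short Proof of the Forwards Induction and Dynamic Allocation Index Theorems

Claude

*Autonomous unpublished manuscript*

SUMMARY

For finitely many independent, discounted, discrete-time bandit processes, a policy is optimal if and only if it is a forwards induction policy, and if and only if it almost always continues a process of largest index. A short proof of both theorems is given. State spaces are arbitrary and rewards may be unbounded, provided that the expected discounted gains of each process and the optimal total reward are finite. Discounting is replaced by random lifetimes, and two policies are run on the same sample point. The definition of the index then shows that, given the stage in which a forwards induction policy terminates, no rival policy has a larger expected payoff.

*Keywords*: BANDIT PROCESSES; GITTINS INDEX; FORWARDS INDUCTION; RANDOM TERMINATION; COUPLING

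## 1. INTRODUCTION

*A discounted problem*

Each of $n$ independent Markov chains pays a reward, depending on its state, whenever it is moved on by one step. Exactly one chain is moved at each of the times $s=0,1,2,\ldots$, and a reward paid at time $s$ is multiplied by $a^s$, where $0<a<1$. We wish to choose the moves so that the expected sum of the rewards is as large as possible.

*A race*

The chains are as before, but each has a hidden lifetime, so that any move is fatal with probability $1-a$. The first fatal move ends the game. Its reward is paid in full, and nothing else is paid. We wish to make the expectation of this single payment as large as possible.

Under every policy the value of the race is $1-a$ times the value of the discounted problem. Gittins (1979) describes the optimal policies in two ways, by his *forwards induction theorem* and by his *dynamic allocation index* (DAI) *theorem*. The second goes back to Gittins and Jones (1974).

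Many proofs are known; Frostig and Weiss (2016) and Scully and Terenin (2025) survey them. Whittle (1980) introduces a retirement option and verifies a formula for the value function. Tsitsiklis (1994) uses induction on the number of states, and Bertsimas and Niño-Mora (1996) use linear programming duality, both for finite state spaces.

The two simplest proofs known to me which allow general state spaces are those of Varaiya, Walrand and Buyukkoc (1985) and Weber (1992). Both use the stopping time at which the index is attained, and both need a bound on the discounted reward from a chain whose play is interrupted. The first then builds a new policy by bringing a block of moves to the front, repeats this construction, and passes to a limit. The second builds an auxiliary process of prevailing charges for each chain, shows that the index policy breaks even against these charges, and optimizes the charges by rearrangement.

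The proof below keeps the standard fact about the stopping time (Lemma 1, proved in full). It replaces all the other steps by one inequality (Lemma 2), which is the definition of the index applied to a suitable stopping time. Optimality then takes one line, display (11), and the converse comes from the case of equality. There is no interchange, no auxiliary reward process, no rearrangement and no value function for the family of chains. The existence of an optimal policy is not assumed.

Several ingredients are borrowed. The equivalence of discounting and random termination is classical. Kelly uses it in the discussion of Gittins (1979), and Sonin (2008) interprets the index as reward per unit probability of termination. Dumitriu, Tetali and Winkler (2003) study a related race between chains. Examining one chain with the paths of the others held fixed is familiar from Varaiya *et al.* (1985) and Mandelbaum (1986).

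The closest work is that of Cowan, Katehakis and Ross (2023), whose "solo payout" model includes the race above. They solve it for non-increasing rewards by a pathwise interchange, and reduce the general problem to that case. Their Theorem 2 is essentially Lemma 2 for the case in which its two policies coincide. What I have not seen elsewhere is the inequality for two unrelated policies, and its use to evaluate one policy on a partition of the sample space defined by the other. The theorems themselves are not new.

Section 2 sets out the model and Section 3 states the theorems. The two lemmas occupy Sections 4 and 5, and Section 6 completes the proof.

## 2. BANDIT PROCESSES AND POLICIES

*Bandit process* $i$ $(i=1,\ldots,n)$ consists of a Markov chain $x_i(0),x_i(1),\ldots$ on an arbitrary measurable space, with transition kernel $P_i$, and a measurable real reward function $R_i$. The chains are independent and their initial states are given. We regard their whole paths as drawn in advance, together with an independent random element $U$ which supplies any randomization.

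At each time $s$ a *policy* $\gamma$ selects one process $u(s)$ for *continuation*, the others being frozen. The *process time* $t_i(s)$ counts the continuations of process $i$ before time $s$, so that $\sum_i t_i(s)=s$. At time $s$ process $i$ is in state $X_i(s)=x_i(t_i(s))$, and we put $X(s)=(X_1(s),\ldots,X_n(s))$.

The selection $u(s)$ is a measurable function of the *history* $H_s$, which consists of $U$, the states $X(0),\ldots,X(s)$ and the earlier selections. *Stopping times for* $\gamma$ are those of $(H_s)$. All stopping times may be infinite. The undiscounted reward at time $s$ and the total expected reward are

$$r(s)=R_{u(s)}\big(X_{u(s)}(s)\big),\qquad V(\gamma)=E\sum_{s=0}^\infty a^s r(s).$$

Such expectations are understood as expected discounted gains minus expected discounted losses. A policy is *optimal* if it maximizes $V$. This is Gittins's *simple family of alternative bandit processes*.

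Writing $y^+=\max(y,0)$, we assume that

$$E_x\sum_{t=0}^\infty a^tR_i^+(x_i(t))<\infty\quad\text{for every $i$ and every initial state $x$}, \tag{1}$$

and that

$$V(\gamma)>-\infty\quad\text{for at least one policy }\gamma. \tag{2}$$

These conditions spell out Gittins's assumption that the supremum of the total expected reward is finite; for (1), consider the policy which continues process $i$ for ever. A reward is never collected before its process time, so (1) ensures that $V(\gamma)$ is defined, in $[-\infty,\infty)$, for every $\gamma$.

The *dynamic allocation index* of process $i$ in state $x$ is

$$\nu_i(x)=\sup_{\tau\geqslant1}\ \frac{E_x\sum_{t<\tau}a^tR_i(x_i(t))}{E_x\sum_{t<\tau}a^t}, \tag{3}$$

where $\tau$ ranges over the stopping times of the chain $x_i$. It is finite, since it lies between $R_i(x)$ and the quantity in (1). We write

$$I_i(s)=\nu_i(X_i(s)),\qquad M(s)=\max_i I_i(s).$$

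When two policies $\gamma$ and $\pi$ are present, the symbols $u$, $t_i$, $X$, $H$, $r$, $I_i$ and $M$ always refer to $\gamma$. We write $E[Y;A]$ for $E[Y1_A]$.

## 3. THE MAIN THEOREMS

A *stage* of $\gamma$ is an interval $[\rho,\sigma)$ between stopping times $\rho\leqslant\sigma$, with $\rho<\sigma$ whenever $\rho$ is finite. On $\{\rho<\infty\}$ its *rate* is

$$E\Big[\sum_{\rho\leqslant s<\sigma}a^sr(s)\,\Big|\,H_\rho\Big]\Big/E\Big[\sum_{\rho\leqslant s<\sigma}a^s\,\Big|\,H_\rho\Big].$$

Let $\nu^*(X)$ be the supremum of the rates of initial stages $[0,\sigma)$, over all policies and all $\sigma$, when the family starts in state $X$.

We call $\gamma$ a *forwards induction policy* if time can be divided into stages $[S_k,S_{k+1})$, $k=0,1,\ldots$, with $S_0=0$, such that the $k$th stage has rate $\nu^*(X(S_k))$ almost surely on $\{S_k<\infty\}$. Where several stages have the best rate, the choice between them may depend on the history. We call $\gamma$ a *DAI policy* if $I_{u(s)}(s)=M(s)$ almost surely for every $s$. Ties may be broken in any manner.

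**The Forwards Induction Theorem.** *Under (1) and (2), the optimal policies are exactly those which agree almost surely with a forwards induction policy.*

**The DAI Theorem.** *Under (1) and (2), the optimal policies are exactly the DAI policies. In particular, an optimal policy exists.*

The idea of the proof is best seen in the race. There (3) says that the index of a process is the largest expected payment that it can offer, given that its lifetime is shorter than some stopping time.

Let a forwards induction policy $\gamma$ and a rival $\pi$ play with the same paths and the same lifetimes. Suppose we learn that $\gamma$ terminated during its first stage. Its expected payment is then the largest initial index. Suppose we also learn that $\pi$ was paid by process $j$. With the other processes held fixed, the two reports together say only that the lifetime of $j$ was shorter than a certain stopping time. The expected payment to $\pi$ is therefore at most the index of $j$. The same reasoning applies to each later stage, and $\gamma$ must terminate in one of them.

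## 4. A STOPPING TIME WHICH ATTAINS THE DAI

This section concerns one process, so we omit the suffix $i$. The result is a version of the lemma in Section 4 of Gittins (1979), and the argument is the usual one from optimal stopping.

**Lemma 1.** *Under (1), the function $\nu$ is measurable, and the supremum in (3) is attained by* $\tau=\min\{t\geqslant1:\nu(x(t))\leqslant\nu(x)\}$, *where* $\min\emptyset=\infty$.

*Proof.* Fix a real $\lambda$, and put $c=R-\lambda$ and

$$g(y)=\sup_{\sigma\geqslant1}E_y\sum_{t<\sigma}a^tc(x(t)).$$

Let $g_N$ be the same supremum restricted to $\sigma\leqslant N$. Backwards induction gives $g_1=c$ and $g_{N+1}=c+aPg_N^+$, so each $g_N$ is measurable. By (1) and monotone convergence, applied separately to gains and losses, $g_N\uparrow g$. Hence $g$ is finite and measurable, and

$$g=c+aPg^+. \tag{4}$$

By (3), $g(y)>0$ if and only if $\nu(y)>\lambda$. Since $\lambda$ is arbitrary, $\nu$ is measurable.

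Now take $\lambda=\nu(x)$. The denominators in (3) lie between $1$ and $1/(1-a)$, so $g(x)=0$. Also $\tau$ is the first $t\geqslant1$ with $g(x(t))\leqslant0$. Iterating (4) gives

$$0=E_x\sum_{t<\min(\tau,N)}a^tc(x(t))+E_x\big[a^Ng(x(N));\,\tau>N\big].$$

The last term lies between $0$ and $E_x\sum_{t\geqslant N}a^tc^+(x(t))$, which tends to zero by (1). Thus $E_x\sum_{t<\tau}a^tc(x(t))=0$, as required. ∎

## 5. TWO POLICIES IN THE SAME RACE

Let $L_1,\ldots,L_n$ be non-negative integer *lifetimes* with $P(L_i\geqslant t)=a^t$, independent of each other, of the paths and of $U$. Call the continuation of process $i$ from process time $L_i$ *fatal*. Its reward is $Y_i=R_i(x_i(L_i))$. Policies do not observe the lifetimes, and we let them run for ever as before.

For a policy $\gamma$, let $T_\gamma$ be the time of its first fatal continuation and $J_\gamma$ the process then continued. Its *payment* is

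$$Z_\gamma=Y_{J_\gamma}=r(T_\gamma).$$

The event $\{T_\gamma\geqslant s\}$ occurs when $L_i\geqslant t_i(s)$ for every $i$. Given the paths and $U$, this has probability $\prod_i a^{t_i(s)}=a^s$. So $T_\gamma$ is independent of the paths and $U$, with $P(T_\gamma=s)=(1-a)a^s$. It follows that

$$EZ_\gamma=(1-a)V(\gamma). \tag{5}$$

In the same way, if $A=\{\rho\leqslant T_\gamma<\sigma\}$, then

$$\text{the rate of the stage }[\rho,\sigma)\text{ is }\ E[Z_\gamma1_A\mid H_\rho]\big/P(A\mid H_\rho). \tag{6}$$

All the integrands below have integrable positive parts, so their expectations exist in $[-\infty,\infty)$ and may be split and conditioned freely. Indeed $Z_\gamma^+\leqslant\sum_iY_i^+$, which is integrable by (1). Also, by the bound following (3), the strong Markov property and the inequality $t_i(\rho)\leqslant\rho$,

$$E[I_i^+(\rho);\,T_\gamma\geqslant\rho]=E[a^\rho I_i^+(\rho);\,\rho<\infty]\leqslant E\sum_ta^tR_i^+(x_i(t))<\infty.$$

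**Lemma 2.** *Assume (1). Let $\gamma$ and $\pi$ be any two policies, run on the same paths and lifetimes. Let $[\rho,\sigma)$ be any stage of $\gamma$, and let $A=\{\rho\leqslant T_\gamma<\sigma\}$. Then*

$$E[Z_\pi;A]\ \leqslant\ E[I_{J_\pi}(\rho);A]\ \leqslant\ E[M(\rho);A]. \tag{7}$$

*Proof.* The second inequality is immediate. For the first, divide $A$ into the events

$$B=A\cap\{J_\pi=j\}\cap\{t_j(\rho)=m\},\qquad 1\leqslant j\leqslant n,\quad m\geqslant0.$$

It is enough to show for each of them that

$$E[Y_j;B]\leqslant E[\nu_j(x_j(m));B]. \tag{8}$$

Hold fixed $U$ and the paths and lifetimes of all the processes other than $j$. On $B$ we have $L_j\geqslant m$, because $T_\gamma\geqslant\rho$. For $t\geqslant m$ let $b_t$, a function of the path $x_j$, be $1$ if $B$ occurs when $L_j=t$, and $0$ otherwise. These functions have two properties.

(a) *$b_t$ depends only on $x_j(0),\ldots,x_j(t)$.* Whether $B$ occurs is settled by the history of $\gamma$ at time $T_\gamma$ and that of $\pi$ at time $T_\pi$. When $L_j=t$, neither policy has by then taken process $j$ beyond $x_j(t)$.

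(b) *$b_t\geqslant b_{t+1}$.* Suppose that $B$ occurs with $L_j=t+1$, and reduce $L_j$ to $t$. The selections of both policies are unchanged, as are $\rho$ and $\sigma$. The only change is that an earlier continuation of $j$ is now the fatal one. Under $\pi$ the fatal continuation of $j$ came before those of the other processes, and it still does. Under $\gamma$ the time $T_\gamma$ cannot increase, so it remains less than $\sigma$. It also remains at least $\rho$, since $t\geqslant m=t_j(\rho)$. Thus $B$ still occurs.

By (a), $\tau=\min\{t\geqslant m:b_t=0\}$ is a stopping time of the chain $x_j$. By (b), $B=\{m\leqslant L_j<\tau\}$.

Now hold $x_j(0),\ldots,x_j(m)$ fixed as well, and let $E'$ and $P'$ refer to the remaining randomness. Either $\tau=m$ and $B$ is empty, or $\tau-m$ is a positive stopping time for the chain started from $x_j(m)$. In both cases (3) gives

$$E'[Y_j;B]=(1-a)E'\sum_{m\leqslant t<\tau}a^tR_j(x_j(t))\ \leqslant\ \nu_j(x_j(m))\,(1-a)E'\sum_{m\leqslant t<\tau}a^t=\nu_j(x_j(m))\,P'(B).$$

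Averaging over the quantities held fixed proves (8). ∎

## 6. PROOF OF THE MAIN THEOREMS

Take $\pi=\gamma$ and $\rho=0$ in Lemma 2. By (6), no initial stage has a rate above $M(0)$. By Lemma 1, this rate is attained by continuing a single process. Since the initial state is arbitrary,

$$\nu^*(X)=\max_i\nu_i(X_i). \tag{9}$$

The stages of a forwards induction policy are therefore those with rates $M(S_k)$. For any such stage, (6) gives

$$E[Z_\gamma;A_k]=E[M(S_k);A_k],\qquad\text{where }A_k=\{S_k\leqslant T_\gamma<S_{k+1}\}. \tag{10}$$

Policies which agree almost surely have the same value. Both theorems thus follow from the next three implications.

(i) *A DAI policy is a forwards induction policy.* Put $S_0=0$. If $S_k$ is finite, let $S_{k+1}$ be the first time after $S_k$ at which the index of process $u(S_k)$ is at most $M(S_k)$. The other processes have indices at most $M(S_k)$ while they are frozen, so a DAI policy continues $u(S_k)$ throughout $[S_k,S_{k+1})$. By Lemma 1 and the strong Markov property, this stage has rate $M(S_k)$.

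(ii) *A forwards induction policy $\gamma$ is optimal.* Since $S_k\geqslant k$ and $T_\gamma$ is finite, the events $A_k$ partition the sample space. For any policy $\pi$, (7) and (10) give

$$EZ_\pi=\sum_kE[Z_\pi;A_k]\ \leqslant\ \sum_kE[M(S_k);A_k]=\sum_kE[Z_\gamma;A_k]=EZ_\gamma. \tag{11}$$

By (5), $V(\pi)\leqslant V(\gamma)$.

(iii) *An optimal policy $\pi$ is a DAI policy.* Fix a time $s$. Let $\gamma$ agree with $\pi$ before time $s$, and from then on select the lowest-numbered process of largest index. Divide $[s,\infty)$ into stages as in (i), now starting from $S_0=s$.

On $\{T_\gamma<s\}$ we have $Z_\pi=Z_\gamma$. For each $k$ we have $E[Z_\pi;A_k]\leqslant E[Z_\gamma;A_k]$, by (7) and (10). Since $\pi$ is optimal, and $EZ_\pi$ is finite by (2), all these inequalities are equalities between finite numbers. Equality therefore holds throughout (7) for $A=A_0$, and so

$$I_{J_\pi}(s)=M(s)\quad\text{almost surely on }A_0. \tag{12}$$

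Let $C$ be the event that $L_i=t_i(s)$ for every $i$. Given the paths and $U$ it has probability $(1-a)^na^s$, so it is independent of them and has positive probability. On $C$ both policies make their first fatal continuation at time $s$. Hence $C\subset A_0$, and on $C$ the process $J_\pi$ is the one which $\pi$ selects at time $s$.

By (12), this selection has the largest index almost surely on $C$. The selection and the indices depend only on the paths and $U$, so the same is true almost surely on the whole space. As $s$ was arbitrary, $\pi$ is a DAI policy.

Finally, the indices are measurable by Lemma 1, so always selecting the lowest-numbered process of largest index defines a policy. It is optimal by (i) and (ii). ∎

The stages in (i) each continue one process until it enters a set fixed at the start of the stage. The theorems are therefore unaffected if, following Gittins, one builds forwards induction policies from stationary rules and stopping sets. Condition (2) was used only in (iii). It cannot be dropped there, for without it every policy is optimal.

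## 7. POSSIBLE EXTENSIONS

The proof covers simple families in discrete time, which is the setting of the two theorems in Gittins (1979). Two further directions suggest themselves, and no result is claimed for either.

(i) Properties (a) and (b) in Lemma 2 make no use of the geometric distribution. The method may therefore suit models in which the chance of termination depends on the state, such as those of Sonin (2008) and Cowan *et al.* (2023).

(ii) Gittins remarks that forwards induction remains optimal, under suitable conditions, with random arrivals or precedence constraints. Continuing one process can then make another available. A version of Lemma 2 for these problems would presumably have to treat a process together with those which it releases.

## REFERENCES

BERTSIMAS, D. and NIÑO-MORA, J. (1996). Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems. *Math. Oper. Res.*, **21**, 257–306.

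COWAN, W., KATEHAKIS, M. N. and ROSS, S. M. (2023). Optimal activation of halting multi-armed bandit models. arXiv:2304.10302.

DUMITRIU, I., TETALI, P. and WINKLER, P. (2003). On playing golf with two balls. *SIAM J. Discrete Math.*, **16**, 604–615.

FROSTIG, E. and WEISS, G. (2016). Four proofs of Gittins' multiarmed bandit theorem. *Ann. Oper. Res.*, **241**, 127–165.

GITTINS, J. C. (1979). Bandit processes and dynamic allocation indices (with Discussion). *J. R. Statist. Soc.* B, **41**, 148–177.

GITTINS, J. C. and JONES, D. M. (1974). A dynamic allocation index for the sequential design of experiments. In *Progress in Statistics* (J. Gani, ed.), pp. 241–266. Amsterdam: North-Holland.

MANDELBAUM, A. (1986). Discrete multi-armed bandits and multi-parameter processes. *Probab. Theory Related Fields*, **71**, 129–147.

SCULLY, Z. and TERENIN, A. (2025). The Gittins index: a design principle for decision-making under uncertainty. arXiv:2506.10872.

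SONIN, I. M. (2008). A generalized Gittins index for a Markov chain and its recursive calculation. *Statist. Probab. Lett.*, **78**, 1526–1533.

TSITSIKLIS, J. N. (1994). A short proof of the Gittins index theorem. *Ann. Appl. Probab.*, **4**, 194–199.

VARAIYA, P. P., WALRAND, J. C. and BUYUKKOC, C. (1985). Extensions of the multiarmed bandit problem: the discounted case. *IEEE Trans. Automat. Control*, **30**, 426–439.

WEBER, R. R. (1992). On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.*, **2**, 1024–1033.

WHITTLE, P. (1980). Multi-armed bandits and the Gittins index. *J. R. Statist. Soc.* B, **42**, 143–149.
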